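# TWO WAYS TO REDRAW A LATENT CODE: A SHORT PROOF OF THE PENALTY DICHOTOMY FOR WASSERSTEIN AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein autoencoder replaces one marginal constraint of optimal transport (OT) by a penalty with coefficient $\lambda$. A recent paper proves a dichotomy for this relaxation. When the constraint is active, smooth $f$-divergences and squared maximum mean discrepancy miss the OT cost at every finite $\lambda$, by $\Theta(1/\lambda)$ for the usual $f$-divergences. The square roots of those $f$-divergences, total variation, and $W_1$ are exact above explicit thresholds. We derive the whole dichotomy from two elementary ways of redrawing a latent code. Keeping the best of $n$ prior samples gives inexactness through a union bound. Replacing a code by a coupled prior sample gives exactness and the matching upper bound on the gap. The proof needs no quantile encoder, no metric on joint distributions, and no duality. Its hypotheses are no stronger than the original ones, and its explicit bounds are at least as good.

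## 1 INTRODUCTION

The Wasserstein autoencoder (WAE) fits a generative model by turning a transport cost into a reconstruction error. Fix a data law $P_X$ on $\mathcal X$, a prior $P_Z$ on $\mathcal Z$, a decoder $g:\mathcal Z\to\mathcal X$, and a cost $c\ge0$. We identify an encoder with the joint law $\mu$ of $(Z,X)$ that it induces, and write $\mu_Z,\mu_X$ for the marginals. Put

$$h(z,x)=c(x,g(z)),\quad \mathcal R(\mu)=\int h\,d\mu,\quad A=\{\mu:\mu_X=P_X\},\quad \Omega=\{\mu\in A:\mu_Z=P_Z\}.$$

By Tolstikhin et al. (2018, Theorem 1), the OT cost between $P_X$ and $g_\sharp P_Z$ is

$$W_c=\inf_{\mu\in\Omega}\mathcal R(\mu).\tag{O}$$

Training uses a divergence $D$ and the relaxation

$$V_\lambda=\inf_{\mu\in A}\{\mathcal R(\mu)+\lambda D(\mu_Z,P_Z)\}.\tag{P}$$

Clearly $V_\lambda\le W_c$. The penalty is *exact* at $\lambda$ if (O) and (P) have the same value and the same minimizers.

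Anonymous (2027), cited below as [A], determined which of the common penalties are exact. That dichotomy consists of [A, Proposition 3.4, Theorem 3.5, Corollary 3.8], together with the extension to unbounded priors in [A, Section 3.4]. We reprove all of it (Table 1).

**Table 1: The dichotomy.** The constants $L$ and $B$ bound the Lipschitz constant and the oscillation of $h(\cdot,x)$. The bounds of [A] are the case $L=L_p(g)$, $B=L_p(g)\operatorname{diam}(\mathcal Z)$; see Section 3.1. The first three rows assume an active constraint.

| Penalty | Assumption | Conclusion |
|---|---|---|
| $D_f$ | $f'(1)$ exists | $V_\lambda<W_c$ for all $\lambda$ |
| $D_f$, $\mathrm{MMD}_k^2$ | $f\in C^2$; $k$ bounded, continuous | Gap $\Omega(1/\lambda)$ |
| $D_f$ | Generalized Pinsker | Gap $\Theta(1/\lambda)$ |
| $\sqrt{D_f}$ | Generalized Pinsker | Exact for $\lambda>B/\sqrt{2f''(1)}$ |
| $\mathrm{TV}$ | | Exact for $\lambda>B$ |
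| $W_1$ | | Exact for $\lambda>L$ |
| $\sqrt{\mathrm{KL}}$ | Prior satisfies $T_1(\tau)$ | Exact for $\lambda>L\sqrt{2\tau}$ |
| $\sqrt{\chi^2}$ | Prior has second moment $\sigma^2$ | Exact for $\lambda>L\sigma$ |

The difficult step in proving inexactness is to find an encoder whose cost is almost the unconstrained minimum and whose latent marginal has bounded density with respect to the prior. In [A] it is built from conditional quantiles of the cost and analyzed in three lemmas. We instead draw $n$ codes from the prior and keep the best one. Its density is at most $n$ by the union bound, and its cost tends to the minimum because the draws become dense.

For exactness, [A] verifies two error bounds in the Wasserstein space over $\mathcal Z\times\mathcal X$. One of them is proved by gluing. We evaluate the cost directly on the glued variables, which makes the rest of that framework unnecessary.

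## 2 BACKGROUND AND RELATED WORK

**Transport and divergences.** The spaces $\mathcal X,\mathcal Z$ are Borel subsets of complete separable metric spaces, for example Euclidean spaces. All maps are Borel, and $W_c<\infty$. The distance $W_1(Q,P)$ is the infimum of $\mathbb E\,d_{\mathcal Z}(Z,Z')$ over couplings of $Q$ and $P$. Let $t=\mathrm{TV}(Q,P)=\frac12|Q-P|(\mathcal Z)$. The *maximal coupling*

$$(\mathrm{id},\mathrm{id})_\sharp(Q\wedge P)+t^{-1}(Q-P)_+\otimes(P-Q)_+\tag{1}$$

has $\Pr(Z\ne Z')=t$. Its second term is omitted when $t=0$.

Let $f$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$. If $q,r$ are the densities of $Q,P$ with respect to $Q+P$, then $D_f(Q,P)=\int rf(q/r)\,d(Q+P)$, where the integrand at $r=0$ is $q\lim_{u\to\infty}f(u)/u$. Subtracting a multiple of $u-1$ from $f$ does not change $D_f$. **We therefore normalize $f'(1)=0$ whenever this derivative exists.** For a bounded continuous kernel $k$, $\mathrm{MMD}_k(Q,P)$ is the norm of $\int k(\cdot,z)\,d(Q-P)(z)$ in the reproducing kernel Hilbert space.

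**Pinsker's inequality.** The *generalized Pinsker condition* of [A] requires that $f$ be three times differentiable, that $f''>0$, and that

$$\operatorname{sign}(u-1)\{f'''(u)w(u)+3af''(u)\}\ge0\quad(u>0),\tag{2}$$

where $a=-f'''(1)/(3f''(1))$ and $w(u)=1+a(u-1)$. It covers the KL, Jensen–Shannon, squared Hellinger, and $\chi^2$ divergences.

**Proposition 2.1 (Gilardoni, 2010, Corollary 4).** *Under this condition, $D_f\ge2f''(1)\,\mathrm{TV}^2$.*

This inequality is quoted in [A] as well. Appendix B includes a proof for completeness.

**Related work.** The only earlier proof of the dichotomy that we know is that of [A], which builds on the exact penalty theory of Dolgopolik (2016). We retain from [A] the mixture perturbation, the gluing of a new code to an encoder, and the balancing of linear against quadratic terms.

Patrini et al. (2020, Theorem 2.1) had shown by the triangle inequality that a $W_p$ penalty recovers the OT value for the rooted objective. Repairing a marginal at a price proportional to total variation is the idea behind the rounding step of Altschuler et al. (2017), which Fukunaga & Kasai (2022) apply to discrete OT with one KL-penalized marginal. Blondel et al. (2018, Theorem 2) give an $O(1/\lambda)$ gap for discrete OT with a squared Euclidean penalty.

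Choosing the best of $n$ random codewords goes back to Shannon (1959). Beirami et al. (2024) and Mroueh (2024) bound the divergence of the resulting law from the sampling law in the context of language model alignment. Our contribution is to use this device in place of the quantile encoder. Appendix C compares the two proofs step by step.

## 3 EXACT AND INEXACT PENALTIES BY REDRAWING THE CODE

The decoder is fixed throughout this section. The proofs are collected in Appendix A.

### 3.1 Selecting and Replacing a Code

Let $X\sim P_X$ and $Z_1,Z_2,\ldots\sim P_Z$ be independent. Let $I$ be the first index in $\{1,\ldots,n\}$ that minimizes $h(Z_i,X)$, and let $\rho_n\in A$ be the law of $(Z_I,X)$.

**Lemma 3.1 (Selection).** *Suppose that $h$ is bounded and continuous and that $\operatorname{supp}P_Z=\mathcal Z$. Then*

$$(\rho_n)_Z\le nP_Z\qquad\text{and}\qquad\mathcal R(\rho_n)\to\mathbb E\inf_z h(z,X).$$

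The second operation makes an arbitrary encoder feasible. Its price is controlled by either of the following conditions, required for all $z,z',x$:

$$|h(z,x)-h(z',x)|\le L\,d_{\mathcal Z}(z,z'),\tag{L}$$

$$|h(z,x)-h(z',x)|\le B.\tag{B}$$

**Lemma 3.2 (Replacement).** *For every $\mu\in A$,*

$$W_c\le\mathcal R(\mu)+L\,W_1(\mu_Z,P_Z)\quad\text{under (L)},\qquad W_c\le\mathcal R(\mu)+B\,\mathrm{TV}(\mu_Z,P_Z)\quad\text{under (B)}.$$

For its explicit bounds, [A] takes $c=d_{\mathcal X}^p$ with $p\geq1$ and a $\gamma$-Lipschitz decoder, with $K=\operatorname{diam}(\mathcal X)$ finite unless $p=1$. Since $t\mapsto t^p$ is $pK^{p-1}$-Lipschitz on $[0,K]$, condition (L) holds with $L=pK^{p-1}\gamma$. It therefore also holds with the constant $L_p(g)=pK^{p-1}\max\{1,\gamma\}$ of [A]. If $\mathcal Z$ is bounded, (B) follows with $B=L\operatorname{diam}(\mathcal Z)$.

### 3.2 Inexactness and the Size of the Gap

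**Theorem 3.3 (Inexactness).** *Suppose that $h$ is bounded and continuous, that $\operatorname{supp}P_Z=\mathcal Z$, and that the constraint is active:*

$$\Delta:=\mathbb E\inf_z h(z,X)-W_c<0.$$

*(a) If $D=D_f$ with $f$ differentiable at $1$, or $D=\mathrm{MMD}_k^2$, then $V_\lambda<W_c$ for all $\lambda>0$.*

*(b) If $D=D_f$ with $f\in C^2(0,\infty)$, or $D=\mathrm{MMD}_k^2$, there is $c_1>0$ such that*

$$W_c-V_\lambda\ge\min\{c_1/\lambda,\ |\Delta|/4\}\qquad\text{for all }\lambda>0.$$

*(c) If $D=D_f$, $f$ satisfies the generalized Pinsker condition, and (B) holds, then for all $\lambda>0$ and every minimizer $\mu^\lambda$ of (P),*

$$W_c-V_\lambda\le\frac{B^2}{8f''(1)\lambda},\qquad \min\Big\{\frac{c_1}{\lambda},\frac{|\Delta|}{4}\Big\}\le W_c-\mathcal R(\mu^\lambda)\le\frac{B^2}{2f''(1)\lambda}.$$

For (a) and (b), we use the encoder $\rho_n$ with probability $\alpha$ and a feasible encoder otherwise. The saving in cost is linear in $\alpha$. The latent density stays within $n\alpha$ of $1$, where $f$ vanishes to first order, so the penalty is $o(\alpha)$.

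### 3.3 Exactness for Large Finite Coefficients

**Theorem 3.4 (Exactness).** *The penalty $D$ is exact for every $\lambda>\lambda_0$ in each of the following cases:*

*(a) $D=\sqrt{D_f}$ with $f$ satisfying the generalized Pinsker condition, (B) holds, and $\lambda_0=B/\sqrt{2f''(1)}$;*

*(b) $D=\mathrm{TV}$, (B) holds, and $\lambda_0=B$;*

*(c) $D=W_1$, (L) holds, and $\lambda_0=L$.*

*If $h$ is lower semicontinuous, the common set of minimizers is nonempty.*

### 3.4 Priors with Unbounded Support

For the KL and $\chi^2$ divergences, a tail condition on the prior allows (L) to take the place of (B).

**Proposition 3.5.** *Under (L), the conclusions of Theorem 3.4 also hold in the following cases:*

*(a) $D=\sqrt{\mathrm{KL}}$ and $\lambda_0=L\sqrt{2\tau}$, provided that $P_Z$ satisfies $T_1(\tau)$, that is, $W_1^2(Q,P_Z)\le2\tau\,\mathrm{KL}(Q,P_Z)$ for all $Q$;*

*(b) $D=\sqrt{\chi^2}$ and $\lambda_0=L\sigma$, provided that $\sigma^2=\mathbb E_{P_Z}d_{\mathcal Z}(Z,z_0)^2<\infty$ for a point $z_0$ of the ambient space, such as the origin of $\mathbb R^d$.*

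## 4 A CONSEQUENCE FOR LEARNING THE DECODER

If $c=d_{\mathcal X}^p$ and $K=\operatorname{diam}(\mathcal X)<\infty$, then $0\le h\le K^p$. Thus (B) holds with $B=K^p$, and Theorem 3.4(a) gives a threshold that does not involve the decoder.

**Corollary 4.1.** *For this cost, let $f$ satisfy the generalized Pinsker condition and let $\lambda>K^p/\sqrt{2f''(1)}$. Then $\sqrt{D_f}$ is exact simultaneously for all data laws, all priors, and all Borel decoders.*

Minimizing the penalized value over any decoder class is therefore the same as minimizing $W_p^p(P_X,g_\sharp P_Z)$. For these penalties, the uniform Lipschitz bound assumed in [A, Section 4] is not needed to obtain uniform exactness.

## 5 CONCLUSION

Both sides of the dichotomy follow from changing the code while keeping the data point. Selection among finitely many prior samples lowers the cost while keeping the density bounded, and a smooth penalty cannot offset a small amount of it. Replacement by a coupled prior sample restores feasibility at a price that an exact penalty covers. As in [A], the results concern population objectives and unrestricted encoders, and the thresholds are sufficient but need not be minimal.

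## A PROOFS

### A.1 Proof of Lemma 3.1

For a Borel set $S$, we have $\Pr(Z_I\in S)\le\sum_{i\le n}\Pr(Z_i\in S)=nP_Z(S)$.

Each nonempty member of a countable base of $\mathcal Z$ has positive prior mass, so it almost surely contains some $Z_i$. The sequence $(Z_i)$ is thus almost surely dense, and continuity gives $\min_{i\le n}h(Z_i,X)\downarrow\inf_z h(z,X)$. Take expectations using bounded convergence. □

### A.2 Proof of Lemma 3.2

Let $(Z,Z')$ be any coupling of $\mu_Z$ and $P_Z$. Given this pair, draw $X$ from the conditional law $\mu(dx\mid Z)$. Then $(Z,X)\sim\mu$, and the law of $(Z',X)$ belongs to $\Omega$. Hence $W_c\le\mathbb E\,h(Z',X)$.

Under (L), use $h(Z',X)\le h(Z,X)+L\,d_{\mathcal Z}(Z,Z')$ and take the infimum over couplings. Under (B), use $h(Z',X)\le h(Z,X)+B\,\mathbf 1\{Z\ne Z'\}$ and take the coupling (1). □

### A.3 Proof of Theorem 3.3

**Parts (a) and (b).** By Lemma 3.1, fix $n$ with $\mathcal R(\rho_n)\le W_c-\frac34|\Delta|$. For $0<\alpha\le\frac12$, put

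$$Q_\alpha=(1-\alpha)P_Z+\alpha(\rho_n)_Z,\qquad e(\alpha)=D(Q_\alpha,P_Z).$$

For every $\pi\in\Omega$, the law $(1-\alpha)\pi+\alpha\rho_n\in A$ has latent marginal $Q_\alpha$. Inserting it in (P) and taking the infimum over $\pi$ gives

$$W_c-V_\lambda\ge\tfrac34|\Delta|\,\alpha-\lambda e(\alpha).\tag{3}$$

Since $(\rho_n)_Z\le nP_Z$, the density $dQ_\alpha/dP_Z$ lies in $[1-\alpha,1+n\alpha]$. Also $Q_\alpha-P_Z=\alpha((\rho_n)_Z-P_Z)$. Therefore

$$e(\alpha)\le\max_{[1-\alpha,\,1+n\alpha]}f\quad\text{for }D_f,\qquad e(\alpha)=\alpha^2\,\mathrm{MMD}_k^2((\rho_n)_Z,P_Z)\quad\text{for }\mathrm{MMD}_k^2.$$

As $f(1)=f'(1)=0$, we have $e(\alpha)=o(\alpha)$ in both cases. The right side of (3) is then positive for small $\alpha$, which proves (a).

In (b), there is $M>0$ with $e(\alpha)\le M\alpha^2$ on $(0,\frac12]$. This is immediate for $\mathrm{MMD}_k^2$. For $D_f$ it follows from Taylor's formula at $1$, because $f''$ is bounded on $[\frac12,1+\frac n2]$. Choose $\alpha=\min\{\frac12,|\Delta|/(4M\lambda)\}$. Then $\lambda e(\alpha)\le\frac14|\Delta|\alpha$, and (3) yields

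$$W_c-V_\lambda\ge\tfrac12|\Delta|\alpha=\min\Big\{\frac{|\Delta|}4,\frac{\Delta^2}{8M\lambda}\Big\}.$$

**Part (c).** Let $\lambda_0=B/\sqrt{2f''(1)}$. For $\mu\in A$ with finite penalty, write $s=\sqrt{D_f(\mu_Z,P_Z)}$. Lemma 3.2 and Proposition 2.1 give $W_c-\mathcal R(\mu)\le\lambda_0s$. Hence

$$W_c-V_\lambda\le\sup_{s\ge0}(\lambda_0s-\lambda s^2)=\frac{\lambda_0^2}{4\lambda}.$$

At a minimizer, $V_\lambda\le W_c$ implies $\lambda s^2\le W_c-\mathcal R(\mu^\lambda)\le\lambda_0s$. Thus $s\le\lambda_0/\lambda$ and $W_c-\mathcal R(\mu^\lambda)\le\lambda_0^2/\lambda$. The lower bound follows from (b), since $\mathcal R(\mu^\lambda)\le V_\lambda$. □

### A.4 Proof of Theorem 3.4

Laws with infinite penalty can be discarded. For all other $\mu\in A$, Lemma 3.2, combined in case (a) with Proposition 2.1, gives

$$W_c\le\mathcal R(\mu)+\lambda_0D(\mu_Z,P_Z).\tag{4}$$

Outside $\Omega$ the penalty is positive, so for $\lambda>\lambda_0$ the objective of (P) strictly exceeds $W_c$ there. On $\Omega$ the objective equals $\mathcal R$, whose infimum is $W_c$. This proves exactness.

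Attainment is the usual existence argument for optimal couplings (Villani, 2009, Theorem 4.1). Having fixed marginals, $\Omega$ is tight and weakly closed, hence compact. The functional $\mathcal R$ is weakly lower semicontinuous when $h\ge0$ is lower semicontinuous. □

### A.5 Proof of Proposition 3.5

It suffices to verify (4). In case (a), combine Lemma 3.2 with $T_1(\tau)$.

In case (b), let $\chi^2(Q,P_Z)<\infty$ and $\phi=dQ/dP_Z$. Apply $d_{\mathcal Z}(z,z')\le d_{\mathcal Z}(z,z_0)+d_{\mathcal Z}(z',z_0)$ to the second term of (1), as in Villani (2009, Theorem 6.15). Cauchy–Schwarz then gives

$$W_1(Q,P_Z)\le\int d_{\mathcal Z}(z,z_0)\,|\phi(z)-1|\,dP_Z(z)\le\sigma\sqrt{\chi^2(Q,P_Z)}.$$

Now (4) follows from Lemma 3.2. □

## B PROOF OF THE QUOTED PINSKER INEQUALITY

The pointwise bound and its integration are Gilardoni's; we obtain the bound by a slightly different differentiation.

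Since $(f''w^3)'=w^2(f'''w+3af'')$, condition (2) shows that $f''w^3$ is smallest at $1$. So $f''w^3\ge f''(1)>0$. In particular $w>0$ on $(0,\infty)$, which forces $0\le a\le1$.

The function $(u-1)^2/(2w(u))$ has second derivative $w^{-3}$. Like $f$, it vanishes at $1$ together with its first derivative. Integrating $f''\ge f''(1)w^{-3}$ twice from $1$ therefore gives

$$f(u)\ge\frac{f''(1)}2\,\frac{(u-1)^2}{w(u)}.$$

Let $q,r$ be as in Section 2, and let $m=(1-a)r+aq$, which is a probability density. Substitute $u=q/r$, taking limits where $q$ or $r$ vanishes. By Cauchy–Schwarz, with all integrals against $Q+P$,

$$D_f(Q,P)\ge\frac{f''(1)}2\int\frac{(q-r)^2}{m}\ge\frac{f''(1)}2\Big(\int|q-r|\Big)^2=2f''(1)\,\mathrm{TV}(Q,P)^2.\qquad\square$$

## C DETAILED COMPARISON WITH THE ORIGINAL PROOF

**Table 2: What replaces each step of [A].**

| Purpose | Argument in [A] | Argument here |
|---|---|---|
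| Low-cost encoder with bounded density | Conditional quantiles, joint measurability of sublevel sets, a density computation, and a limit in the quantile level (Lemmas B.4, B.5) | Best of $n$ samples and a union bound (A.1) |
| Inexactness and lower bounds (Proposition 3.4, Theorem 3.5) | Dominated convergence for the penalty, nondegeneracy (Lemma B.6), and a separate optimization for each penalty | A supremum bound and one choice of $\alpha$ (A.3) |
| Exactness and upper bounds (Corollary 3.8, Theorem 3.5) | Lipschitz continuity on the joint Wasserstein space by duality, an identity for the distance to $\Omega$, and an exact penalty criterion | The cost of one replaced code (A.2) |
| $\sqrt{\chi^2}$ (Proposition 3.9) | Duality, a variance bound, and Cauchy–Schwarz | The coupling (1) and Cauchy–Schwarz (A.5) |

**Strength of the statements.** With $L=L_p(g)$ and $B=L_p(g)\operatorname{diam}(\mathcal Z)$, our thresholds and upper bounds are those of [A], including the reconstruction bound [A, (6)]. Theorem 3.3(b) improves the cap $|\Delta|/8$ for $D_f$ to $|\Delta|/4$. It requires neither $f''(1)>0$ nor a characteristic kernel.

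In [A], the set $A$ is restricted to laws with finite first moment, and $P_X,P_Z$ are assumed to have one. Our proofs apply unchanged under that convention, because every encoder we construct has latent marginal at most a constant multiple of $P_Z$.

Finally, [A, Theorem 3.7] is an intermediate statement about the distance $W_1(\mu,\Omega)$ for the sum metric on $\mathcal Z\times\mathcal X$. We do not need it, but it also follows. The construction in A.2 moves only the code, so

$$W_1(\mu,\Omega)\le W_1(\mu_Z,P_Z)\le\operatorname{diam}(\mathcal Z)\,\mathrm{TV}(\mu_Z,P_Z)\le\operatorname{diam}(\mathcal Z)\sqrt{\frac{D_f(\mu_Z,P_Z)}{2f''(1)}},$$

where the last two steps use (1) and Proposition 2.1. These inequalities give the three assertions of that theorem.
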